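\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde O}
\newcommand{\om}{\langle\omega\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Decentralized Langevin Sampling with\\ Nearly Dimension-Free Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Langevin methods sample a posterior on $\R^d$ by exchanging $d$-dimensional vectors over a network. We show that the communication can instead be governed by the spectrum of the problem. Suppose that the potential has minimizer $x^\star$ and satisfies $I\preceq\nabla^2U\preceq I+H\preceq\kappa I$ for a matrix $H$ that the agents need not know. Given common randomness, the agents agree on a sample with Wasserstein error $\epsilon$ while each link carries
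\[
\tO\Big(\sqrt\kappa+\tr\big((I+H)^{1/2}-I\big)+\min\{\|x^\star\|^2,d\}\Big)
\]
bits over the entire run, in $\tO(D\sqrt\kappa)$ rounds on a network of diameter $D$. The hidden factors are polylogarithmic in $d$ and $1/\epsilon$, so the whole run can cost less than sending one gradient. Private randomness suffices at an additional cost of $\tO(d)$ bits. The method couples the Langevin particle to harmonic oscillators whose noise makes the force cheap to transmit.
\end{abstract}

\section{Introduction}
A group of $m$ agents wishes to sample from $\pi\propto e^{-U}$ on $\R^d$, where $U=\sum_{i=1}^m u_i$ and agent $i$ can evaluate only $\nabla u_i$. The agents are the vertices of an undirected graph and exchange messages with their neighbors in synchronous rounds. Local arithmetic is exact.

\begin{assumption}\label{as:net}
The graph is connected, with diameter $D$. It supports a symmetric doubly stochastic matrix $\mathbf W$ such that $\mathbf L=\mathbf I-\mathbf W$ has a one-dimensional kernel and smallest positive eigenvalue $\bar\beta$. The agents share a random string that is independent of the data.
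\end{assumption}
The shared string is removed in Proposition~\ref{pr:private}.

\begin{assumption}\label{as:pot}
For some $\mu>0$ and $G\ge1$, each $\nabla u_i$ is $\mu G$-Lipschitz and $\|\nabla u_i(0)\|\le\sqrt\mu\,G$. For some matrix $H\succeq0$ with $1+\|H\|\le\kappa$,
\[
\mu I\preceq\nabla^2U\preceq\mu(I+H)\quad\text{almost everywhere.}
\]
The agents know $m,\bar\beta,\mu,\kappa,G$ and a number
\begin{equation}\label{eq:I}
\cI\ \ge\ \sqrt\kappa+\tr\big((I+H)^{1/2}-I\big)+\min\{\mu\|x^\star\|^2,d\},
\end{equation}
where $x^\star$ minimizes $U$. They need not know $H$ or $x^\star$.
\end{assumption}
The $u_i$ may be nonconvex, and $G$ will appear only in logarithms. Every $\mu$-strongly convex $U$ with $\kappa\mu$-Lipschitz gradient satisfies the Hessian condition with $H=(\kappa-1)I$. Thus $\cI=2d\sqrt\kappa$ is always admissible, and we assume that $\cI$ is no larger. We measure error by $W_2(\nu,\pi)=\inf(\E\|X-Y\|^2)^{1/2}$, the infimum being over couplings of $\nu$ and $\pi$. The notation $\tO$ hides a fixed power of $\log\Lambda$, where $\Lambda=2\kappa dmG/\epsilon$ and $\epsilon\in(0,1]$ is the accuracy.

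Kungurtsev~\cite{Ku} studies a gossip version of the overdamped Langevin algorithm. His main theorem bounds the $W_2$ error of the network average by $O(\kappa\sqrt{hd})$ asymptotically for a constant step $h$, and by $O(\sqrt{d/k})$ after $k$ diminishing steps. Even at fixed $\kappa$, these bounds call for order $d/\epsilon^2$ rounds and $d^2/\epsilon^2$ real numbers per link.

Our main result, Theorem~\ref{th:main}, uses a different dynamics. It gives every agent the same sample, with $\sqrt\mu\,W_2\le\epsilon$, using
\[
\tO(\cI)\ \text{bits per link in total},\qquad \tO(D\sqrt\kappa)\ \text{rounds},\qquad \tO(\kappa\sqrt{\cI}/\epsilon)\ \text{gradients per agent}.
\]
An eigenvalue $\lambda$ of $H$ contributes about $\min\{\lambda,\sqrt\lambda\}$ to $\cI$. Here are two examples.
\begin{itemize}
\item For logistic regression with a standard Gaussian prior and $N$ feature vectors $a_k$ of norm at most one, take $H=\frac14\sum_ka_ka_k^T$. Then $\tr H\le N/4$ and $\|x^\star\|^2\le2N$. Hence $\tO(\min\{N,\sqrt{Nd}\})$ bits per link suffice, however the data are divided.
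\item If the eigenvalues of $H$ satisfy $\lambda_j\le\kappa j^{-2}$ and $\mu\|x^\star\|^2\le\sqrt\kappa$, then $\tO(\sqrt\kappa)$ bits per link suffice.
\end{itemize}

We now describe the dynamics. Rescale so that $\mu=1$, and put $\Phi_i=u_i-\|x\|^2/(2m)$ and $\Phi=\sum_i\Phi_i$. Then $0\preceq\nabla^2\Phi\preceq H$. Attach oscillators $q_1,\dots,q_n\in\R^d$ to $x$ through the potential
\[
\mathbf U_t(x,q)=\frac12\|x\|^2+\alpha(t)\Phi(x)+\frac12\sum_{a=1}^na\,\|x-\sqrt a\,q_a\|^2 ,
\]
where $\alpha(t)\in[0,1]$ switches the data on gradually. When $\alpha=1$, the $x$-marginal of the Gibbs measure is $\pi$. Let $\mathbf X=(X,q_1,\dots,q_n)$ follow the underdamped Langevin equation
\begin{equation}\label{eq:sde}
d\mathbf X_t=\mathbf V_t\,dt,\qquad d\mathbf V_t=-\nabla\mathbf U_t(\mathbf X_t)\,dt-\mathbf V_t\,dt+\sqrt2\,dB_t .
\end{equation}
For $t\le0$ we take $\alpha=0$, with the system in its Gaussian equilibrium.

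The data enter only through the force $F_t=\alpha(t)\nabla\Phi(X_t)$, and the rest of the equation is linear. Therefore
\begin{equation}\label{eq:resp}
X=X^0-R*F,
\end{equation}
where $X^0$ is the stationary solution without force and $R$ is a scalar, exponentially decaying kernel supported on $[0,\infty)$. Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $p=-\omega^2+i\omega$. The equation for $q_a$ reads $(p+a^2)\hat q_a=a^{3/2}\hat X+\text{noise}$. Eliminating the $q_a$ gives $\hat R=1/K$, where
\begin{equation}\label{eq:K}
K=1+p+\sum_{a=1}^n\frac{ap}{p+a^2},\qquad \im K=\omega\gamma,\qquad \gamma(\omega)=1+\sum_{a=1}^n\frac{a^3}{|p+a^2|^2}.
\end{equation}
It also shows that the coordinates of $X^0$ are independent, with spectral density $S=2\gamma|\hat R|^2$. All frequency integrals below are with respect to $d\omega/2\pi$. Since $X^0_t$ and $\dot X^0_t$ are standard Gaussian, $\int S=\int\omega^2S=1$.

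The design has the following motivation. In a direction of large curvature $\lambda$, the force has variance about $\lambda$ and frequency about $\sqrt\lambda$. The cost of transmitting a signal together with Gaussian noise is its signal-to-noise ratio, here $\lambda/\gamma(\sqrt\lambda)$. The oscillators make $\gamma(\omega)$ at least of order $|\omega|$, which reduces this cost to $\sqrt\lambda$ in all directions at once. They reduce the strong convexity constant only by a factor of order $\log n$.

\subsection{Previous Work}
Decentralized Langevin algorithms were developed further in \cite{Pa,Gu,Ba}. These methods send vectors in $\R^d$ for a number of rounds polynomial in $1/\epsilon$. With a central server, Liang, Wang, Lin and Song~\cite{Li} obtain $\tO((d/\epsilon^2)^{1/3})$ such rounds at fixed conditioning, and logarithmically many when the heterogeneity is very small. Compressed Langevin methods include \cite{Vo,KR}.

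One can also run a centralized sampler and aggregate every gradient it requests. Recent query bounds include $\tO(\kappa d^{1/5})$~\cite{CCLZ}, and $d^{o(1)}$ for $\kappa=2$ and constant accuracy~\cite{OA}. This approach sends $d$ numbers per query, and it needs $\exp(\Omega(\log^{1/3}d))$ queries already for $\kappa=2$~\cite{ZS}. It therefore cannot give our communication bound, although it can use fewer gradients than we do.

The closest spectral results are those of Freund, Ma and Zhang~\cite{FMZ}, who bound Langevin iteration counts by Hessian traces, and Yue et al.~\cite{CORE}. The latter use shared Gaussian projections to obtain trace-dependent communication for optimization, including a bound in terms of $\sum_j\sqrt{\lambda_j}$ for quadratics.

Several ingredients are borrowed. The mixing estimate is a theorem of Lu~\cite{Lu}. Oscillator baths are classical~\cite{Zw}, and frequency-dependent friction is used for sampling in \cite{CBP}. Channel or compression noise serves as Langevin noise in \cite{ZLS,He}. Lemma~\ref{le:draw} adapts channel simulation by rejection~\cite{HJMR} and the splitting of a Gaussian into cheap pieces~\cite{Fl}. Picard iteration is used for parallel sampling in \cite{SL,ACV}. The proof of Theorem~\ref{th:force} uses multipliers of Popov and Zames--Falb type~\cite{ZF}. Our contribution is the use of a bath to reduce communication, the spectral bound on the nonlinear force away from equilibrium, and a simulation whose cost is that bound.

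\section{Consensus}
We first bound the force along the continuous dynamics. We then show that this bound pays for agreement on an entire discretized trajectory.

Let $\ell=\lceil C_0\log\Lambda\rceil$. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We write $A\lesssim B$ for $A\le\ell^CB$. A quantity is \emph{polynomial} if it is at most $(\ell\Lambda)^C$, and \emph{negligible} if it is at most a polynomial times $e^{-c\ell}$. We fix $C_0$ last. It is so large that $\ell$ exceeds the absolute constants below, the polynomial quantities below are at most $e^\ell$, and the negligible ones are at most $\epsilon^2/100$. A nonnegative quadratic form $Q$ in a centered Gaussian satisfies $\E e^{Q/(4\E Q)}\le\sqrt2$, so $Q\le\ell\,\E Q$ except with negligible probability.

Replace $H$ by $H+I/d$. Its eigenvalues then satisfy
\begin{equation}\label{eq:eig}
0<\lambda_j\le\kappa,\qquad\sum_j\frac{\lambda_j}{\sqrt{1+\lambda_j}}\le C\cI,\qquad\tr H\le C\sqrt\kappa\,\cI .
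\end{equation}
With $\|v\|_H^2=v^THv$, the standard inequalities for a smooth convex function give
\begin{align}
\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle&\ge\tfrac12\|\nabla\Phi(y)-\nabla\Phi(x)\|^2_{H^{-1}},\label{eq:coco}\\
\|\nabla\Phi(y)-\nabla\Phi(x)\|^2&\le\kappa\|y-x\|_H^2 .\label{eq:lip}
\end{align}
In this section we assume that
\begin{equation}\label{eq:near}
\|x^\star\|^2\le24\ell\,\cI .
\end{equation}
About the individual $u_i$ we use only that $\|\nabla u_i(0)\|$ and the Lipschitz constant of $\nabla u_i$ are polynomial.

Put $\theta=\ell^{-5}$, $\delta=(\kappa d\ell^5)^{-1}$ and $T=2\ell^6$. Let
\[
\alpha(t)=\min\big\{1,\ \delta(\cosh(\theta t)-1),\ \delta(\cosh(\theta(2T-t))-1)\big\}\quad\text{on }[0,2T],
\]
and $\alpha=0$ elsewhere. Then $\alpha=1$ on $[T/2,T]$, and
\begin{equation}\label{eq:ramp}
|\alpha'|\le\theta(\alpha+\delta),\qquad\alpha''\le\theta^2(\alpha+\delta),
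\end{equation}
the second in the sense of distributions. The algorithm stops at time $T$, and later times serve only the analysis. The number of oscillators, fixed below, satisfies $8\kappa\le n\le e^\ell$.

Let $\om=1+|\omega|$. Let $\gamma_0(\omega)=\om$ for $|\omega|\le n$ and $\gamma_0(\omega)=1$ otherwise. For a function of time, $\|f\|_2$ is the $L^2$ norm and $\|f\|_*^2=\int\|\hat f\|^2/\gamma_0$.

\begin{lemma}\label{le:K}
For all $\omega$,
\[
\gamma\ge\frac{\gamma_0}{10},\qquad|K|\le C\ell\om^2,\qquad|\hat R|\le\frac1{|\omega|\gamma},\qquad\om|\hat R|\le\frac{C\ell}{\gamma_0}.
\]
Moreover $\re K\ge1/2$ for $|\omega|\le c/\ell$.
\end{lemma}
\begin{proof}
For $1\le|\omega|\le n$, the term $a=\lceil|\omega|\rceil$ of $\gamma$ is at least $|\omega|^3/(10\omega^2)$. Elsewhere use $\gamma\ge1$.

Let $u=|a-|\omega||$. Then $|p+a^2|\ge a(1+u)/3$, as the real part shows when $u\ge1/2$ and the imaginary part when $u<1/2$. Summing over $a$ gives $|K-1|\le C\ell|p|\le C\ell|\omega|\om$. This proves the bounds on $|K|$ and $\re K$.

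The third inequality is $|K|\ge|\im K|$. The fourth follows from the third when $|\omega|>c/\ell$, and from $\re K\ge1/2$ otherwise.
\end{proof}

\begin{theorem}\label{th:force}
The force along \eqref{eq:sde} satisfies
\[
\|F\|_*^2\lesssim\cI,\qquad\|\dot F\|_2^2\lesssim\kappa^2\cI,
\]
both in expectation and except with negligible probability.
\end{theorem}
\begin{proof}
Since $\nabla\Phi(x^\star)=-x^\star$, the function $\Psi(x)=\Phi(x)-\Phi(x^\star)+\langle x^\star,x-x^\star\rangle$ has minimum zero at $x^\star$. It also satisfies \eqref{eq:coco}. Put
\[
\psi_t=\Psi(X_t),\qquad g_t=\nabla\Psi(X_t),\qquad f=\alpha g=F+\alpha x^\star .
\]
Each path of $f$ is Lipschitz and supported in $[0,2T]$. Let $\chi$ be a smooth cutoff, equal to one on $\cT=[-1,2T+1]$ and supported in $[-2,2T+2]$, with $C^2$ norm at most $C$. Define
\[
\Xi=\chi\cdot\big(X^0+(R*\alpha-1)x^\star\big),\qquad Y=\Xi-R*f .
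\]
Then $Y$ and $\dot Y$ are square integrable, and $Y=X-x^\star$ on $\cT$ by \eqref{eq:resp}.

\emph{Step 1: three pathwise inequalities.} Let $P=\int_\cT(\alpha+\delta)\psi\,dt$. The chain rule and \eqref{eq:ramp} give
\begin{equation}\label{eq:m1}
\int\langle f,\dot Y\rangle\,dt=-\int\alpha'\psi\,dt\ge-\theta P .
\end{equation}
Inequality \eqref{eq:coco} between $X_t$ and $x^\star$, together with $\alpha\ge\alpha^2$, gives
\begin{equation}\label{eq:m2}
\int\langle f,Y\rangle\,dt\ge\int\alpha\psi\,dt+\frac12\int\|f\|^2_{H^{-1}}dt .
\end{equation}
In the opposite order it gives $\|g_t\|^2_{H^{-1}}\le2\psi_t$.

For $0<s\le1$, let $\Delta$ denote the increment from $t$ to $t+s$. If $\alpha$ is nonzero at either time, both times lie in $\cT$. Applying \eqref{eq:coco} between $X_t$ and $X_{t+s}$ in both orders,
\begin{align*}
\langle\Delta f,\Delta Y\rangle&\ge\Delta\alpha\,\Delta\psi+\frac{\alpha(t)+\alpha(t+s)}2\|\Delta g\|^2_{H^{-1}}\\
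&\ge\Delta\alpha\,\Delta\psi+\frac14\|\Delta f\|^2_{H^{-1}}-(\Delta\alpha)^2\psi_t .
\end{align*}
The second line uses $\Delta f=\alpha(t+s)\Delta g+(\Delta\alpha)g_t$. Also
\[
\int\Delta\alpha\,\Delta\psi\,dt=-\int\big(\alpha(t+s)-2\alpha(t)+\alpha(t-s)\big)\psi_t\,dt .
\]
By \eqref{eq:ramp}, $\alpha+\delta$ changes by a factor of at most $e^\theta$ in unit time. So the second difference of $\alpha$ and $(\Delta\alpha)^2$ are both at most $C\theta s^2(\alpha(t)+\delta)$. Both vanish outside $\cT$. Hence
\begin{equation}\label{eq:m3}
\int\langle\Delta f,\Delta Y\rangle\,dt\ge\frac14\int\|\Delta f\|^2_{H^{-1}}dt-C\theta s^2P .
\end{equation}

\emph{Step 2: passing to frequencies.} Let $\eta=\ell^{-4}$ and
\[
\tau(\omega)=1+\int_0^1\frac{|e^{i\omega s}-1|^2}{s^2}\,ds,\qquad\zeta(\omega)=i\omega+\eta\tau(\omega).
\]
Then $c\om\le\tau\le C\om$. Add \eqref{eq:m1}, $\eta$ times \eqref{eq:m2}, and $\eta$ times the integral of \eqref{eq:m3} against $s^{-2}ds$. Since $C\theta\le\eta$, the coefficient of $\int\alpha\psi$ is nonnegative, and we drop this term. Use Plancherel's identity and $\hat Y=\hat\Xi-\hat R\hat f$. In an eigenbasis of $H$ the result is
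\begin{equation}\label{eq:freq}
\sum_j\int\Big(\re(\zeta\hat R)+\frac{\eta\tau}{4\lambda_j}\Big)|\hat f_j|^2\le C\sum_j\int\om|\hat\Xi_j||\hat f_j|+\eta\delta\int_\cT\psi\,dt .
\end{equation}

We claim that the weight on the left is at least $c\eta\ell^{-2}v_j$, where $v_j=\om^{-1}+\om/\lambda_j$. By \eqref{eq:K},
\[
\re(\zeta\hat R)=\frac{\omega^2\gamma+\eta\tau\re K}{|K|^2}.
\]
We use Lemma~\ref{le:K}. For $|\omega|\le c/\ell$, the numerator is at least $\eta/2$. For $c/\ell<|\omega|\le n$, we have $\omega^2\gamma\ge c\ell^{-2}\om^3$ and $\eta\tau|K|\le C\ell^{-3}\om^3$. In both ranges the numerator is at least $c\eta\om^3$, and the denominator is at most $C\ell^2\om^4$. For $|\omega|>n\ge8\kappa$, we have $\re(\zeta\hat R)\ge-\eta\tau/|\omega|\ge-\eta\tau/(8\lambda_j)$ and $v_j\le2\om/\lambda_j$. This proves the claim.

Set
\[
\mathcal E=\sum_j\int v_j|\hat f_j|^2<\infty,\qquad\mathcal N=\sum_j\int\rho_j|\hat\Xi_j|^2,\qquad\rho_j=\frac{\om^2}{v_j}=\frac{\lambda_j\om^3}{\lambda_j+\om^2}.
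\]
The first term on the right of \eqref{eq:freq} is at most $C\sqrt{\mathcal E\mathcal N}$. For the second,
\[
\int_\cT\psi\,dt\le\frac\kappa2\|Y\|_2^2\le\kappa\|\Xi\|_2^2+C\kappa\ell^2\mathcal E .
\]
As $\delta\kappa\ell^2\le\ell^{-3}$, the last term is absorbed by the left side. We conclude that
\begin{equation}\label{eq:EN}
\mathcal E\lesssim\mathcal N+\|\Xi\|_2^2/d .
\end{equation}
The right side no longer involves the nonlinear dynamics.

\emph{Step 3: the size of $\Xi$.} By Lemma~\ref{le:K}, the function $\chi\cdot(R*\alpha-1)$ and its first two derivatives have $L^2$ norms $\lesssim1$. Since $\rho_j\le\om^3$, the deterministic part of $\Xi$ contributes $\lesssim\|x^\star\|^2\lesssim\cI$ to \eqref{eq:EN}.

For the Gaussian part, $\E\|\chi X^0\|_2^2\lesssim d$ and $\E|\widehat{\chi X^0_j}|^2=|\hat\chi|^2*S$. We have $\rho_j(\omega+\omega')\le\langle\omega'\rangle^3\rho_j(\omega)$ and $\int\om^3|\hat\chi|^2\lesssim1$. So coordinate $j$ contributes $\lesssim\int\rho_jS$ to $\E\mathcal N$. For $1\le|\omega|\le n$, we have $S\le2/(\omega^2\gamma)\le C\om^{-3}$. Using $\int S=1$ below this range and $\int\omega^2S=1$ above it,
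\[
\int\rho_jS\le\frac{8\lambda_j}{1+\lambda_j}+C\int\frac{\lambda_j}{\lambda_j+\om^2}+\frac{2\lambda_j}n\le\frac{C\lambda_j}{\sqrt{1+\lambda_j}} .
\]
By \eqref{eq:eig} and the bound for Gaussian quadratic forms, $\mathcal E\lesssim\cI$ in both senses of the theorem. Since $1/\gamma_0\le v_j$ and $F=f-\alpha x^\star$, we get $\|F\|_*^2\lesssim\cI$.

Finally, \eqref{eq:lip} and $|\alpha'|\le1$ give
\[
\|\dot F_t\|^2\le C\big(\|x^\star\|^2+\kappa\|X_t-x^\star\|_H^2+\kappa\|\dot X_t\|_H^2\big)\quad\text{on }[0,2T].
\]
Insert \eqref{eq:resp} and integrate. The terms in $X^0$ form a Gaussian quadratic form with mean $\lesssim\kappa\tr H$. The others are $\lesssim\kappa^2(\|x^\star\|^2+\|F\|_*^2)$, by the fourth inequality of Lemma~\ref{le:K}. This proves the second bound.
\end{proof}

We turn to the discrete protocol. All its communication consists of \emph{summations}. In a summation of length $r$, each agent holds $r$ numbers of magnitude at most $e^\ell$, and each learns the $r$ sums over the network to within $e^{-\ell}$.

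\begin{lemma}\label{le:sum}
A summation of length $r$ can be performed with $O(r\ell)$ bits per link. It takes $O(D\ell+r\ell/b)$ rounds if a link carries $b$ bits per round. It can also be performed by $O(\ell/\sqrt{\bar\beta})$ gossip steps with $\mathbf W$ on vectors in $\R^r$.
\end{lemma}
\begin{proof}
Round to multiples of $e^{-2\ell}$, add along a breadth-first spanning tree, and send the totals back, pipelining the entries. For gossip, use Chebyshev acceleration as in \cite{Sc}. There is a polynomial $P_k$ of degree $k$ with $P_k(0)=1$ and $|P_k|\le2e^{-ck\sqrt{\bar\beta}}$ on $[\bar\beta,2]$. Apply $mP_k(\mathbf L)$.
\end{proof}

Suppose that agent $i$ holds a vector $s_i$ of polynomial dimension, and let $s=\sum_is_i$. The following procedure $\textsc{Draw}(s)$ produces a noisy copy of $s$. All $Z$'s are fresh standard Gaussian vectors and all $\upsilon$'s are fresh uniform variables on $[0,1]$, read from the shared string.
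\begin{enumerate}
\item By one summation, compute $\langle s,Z_k\rangle$ for $k\le16\ell$. Let $\bar s$ be their mean square, and let $J=\lceil16\ell(1+\bar s)+\upsilon\rceil$.
\item By a second summation, compute $\langle s,Z_{jk}\rangle$ for $j\le J$ and $k\le6\ell$. Let $k(j)$ be the first $k$ with $\log\upsilon_{jk}\le J^{-1/2}\langle s,Z_{jk}\rangle-1$, or $1$ if there is none.
\item Return $J^{-1/2}\sum_jZ_{j,k(j)}$.
\end{enumerate}
We call the integers $J$ and $k(j)$ the \emph{decisions}.

\begin{lemma}\label{le:draw}
Suppose that all $\|s_i\|$ are polynomial. With exact sums, the law of $\textsc{Draw}(s)$ is within negligible total variation distance of $N(s,I)$. Except with negligible probability, the two summations have length $O(\ell^2(1+\|s\|^2))$, and no errors of size at most $2e^{-\ell}$ in the sums can change a decision.
\end{lemma}
\begin{proof}
By chi-square concentration, $\|s\|^2/2\le\bar s\le2\|s\|^2$ with probability at least $1-2e^{-\ell}$. Condition on such an outcome of step 1. Then the length bound holds, and $v=s/\sqrt J$ satisfies $\|v\|^2\le1/(8\ell)$. If $\varphi$ is the standard Gaussian density, an accepted candidate has unnormalized density
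\[
\varphi(z)\min\{1,e^{\langle v,z\rangle-1}\}=e^{\|v\|^2/2-1}\varphi(z-v)\min\{1,e^{1-\langle v,z\rangle}\}.
\]
Under $N(v,I)$, the event $\langle v,z\rangle>1$ has probability at most $e^{-\ell}$. So each candidate is accepted with probability at least $1/6$, and the law of $Z_{j,k(j)}$ is within $2e^{-\ell}$ of $N(v,I)$. These $J$ vectors are independent. Hence the law of the output is within $2Je^{-\ell}$ of $N(s,I)$.

Errors in the sums can change a decision only if $\upsilon$ or some $\log\upsilon_{jk}$ falls in a set of negligible length determined by the other variables. These variables have densities at most one.
\end{proof}

Choose a window length $w$ and a step $h$, with $1/w$ and $w/h$ integers, such that up to factors of two
\[
w=\frac{c_1}{\sqrt\kappa},\qquad h=\frac{\epsilon}{\ell^{C_1}\kappa\sqrt\cI}.
\]
Here $c_1$ is a small and $C_1$ a large absolute constant. Put $n=\lceil8\kappa/(hw)\rceil$, which is polynomial.

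Since $S>0$, the covariance matrix of one coordinate of $(X^0_{kh})_{0\le k\le T/h}$ is positive definite. Let $\mathbf C$ be its lower triangular Cholesky factor. For $f\in L^2$ supported in $[0,\infty)$, define
\[
\mathbf Mf=\mathbf C^{-1}\big((R*f)(kh)\big)_{0\le k\le T/h}.
\]
Both operators act on each spatial coordinate separately, and neither depends on the data. For $y=(y_k)_{0\le k\le T/h}$ with $y_k\in\R^d$, let $F[y]$ be the step function on $[0,T)$ with value $\alpha(kh)\nabla\Phi((\mathbf Cy)_k)$ on $[kh,(k+1)h)$. Put $A(y)=-\mathbf MF[y]$.

The entry $A(y)_k$ depends only on $y_0,\dots,y_{k-1}$. Moreover $A=\sum_iA_i$, where $A_i$ is defined with $\Phi_i$ and can be evaluated by agent $i$. If the force in \eqref{eq:sde} is frozen between grid times, then by \eqref{eq:resp} the positions at the grid times are $\mathbf Cy$, where
\begin{equation}\label{eq:disc}
y=A(y)+\xi,\qquad\xi\sim N(0,I).
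\end{equation}

The agents solve \eqref{eq:disc} one window at a time. They read $y_0$ from the shared string. Suppose that $y$ is fixed up to time $t_0$, a multiple of $w$. Let $z$ denote the block of entries with $t_0<kh\le t_0+w$, and let $\cA(z)$ be the corresponding block of $A$. Let $\sigma_k=2^{1-k}\sigma_1$, normalized by $\sum_{k=1}^\ell\sigma_k^2=1$. Starting from $z^0=0$ and $s^1=\cA(0)/\sigma_1$, the agents compute
\begin{equation}\label{eq:picard}
z^k=z^{k-1}+\sigma_k\,\textsc{Draw}(s^k),\qquad s^{k+1}=\frac{\cA(z^k)-\cA(z^{k-1})}{\sigma_{k+1}},\qquad k=1,\dots,\ell,
\end{equation}
and append $z^\ell$ to $y$. Each agent holds only its own summand of $s^k$.

\begin{theorem}\label{th:cons}
Let $\mathsf P$ be the law of \eqref{eq:sde} on $[0,T]$. Except with negligible probability, all agents obtain the same $y$, using $\lesssim\sqrt\kappa$ summations of total length $\lesssim\cI$. There is a path law $\mathsf Q'$ with $\chi^2(\mathsf Q'\|\mathsf P)\le\epsilon^2/8$ such that the law of $\mathbf Cy$ is within negligible total variation distance of the law of $(X_{kh})_k$ under $\mathsf Q'$.
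\end{theorem}
\begin{proof}
\emph{Step 1: two bounds on $\mathbf M$.} For scalar $f$ and real coefficients $e_k$, put $e(\omega)=\sum_ke_ke^{i\omega kh}$. Then
\[
\Big|\sum_ke_k(R*f)(kh)\Big|^2=\Big|\int e\hat R\hat f\Big|^2\le\int|e|^2S\cdot\int\frac{|\hat f|^2}{2\gamma}.
\]
The first factor equals $\|\mathbf C^T(e_k)_k\|^2$. Taking the supremum over the coefficients and summing over spatial coordinates gives
\begin{equation}\label{eq:M}
\|\mathbf Mf\|^2\le5\|f\|_*^2 .
\end{equation}

Now let $f$ be a step function on the grid, supported in $[t_0,t_0+w)$. By causality, $f$ and $f-f(\cdot-w)$ have the same image under $\mathbf M$ in that window. We can write $\hat f=\Pi(\omega)(1-e^{-i\omega h})/(i\omega)$, where $\Pi$ has period $2\pi/h$ and the integral of $\|\Pi\|^2$ over a period is $h^{-2}\|f\|_2^2$. Summing over periods,
\[
\int_{|\omega|>n}\|\hat f\|^2\le\frac C{nh}\|f\|_2^2\le Cw\|f\|_2^2 .
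\]
For $|\omega|\le n$ we use $|1-e^{-i\omega w}|^2\le2w|\omega|$. Thus \eqref{eq:M} gives
\begin{equation}\label{eq:Mw}
\|(\mathbf Mf)|_{\rm window}\|^2\le5\|f-f(\cdot-w)\|_*^2\le Cw\|f\|_2^2 .
\end{equation}

\emph{Step 2: freezing the force.} Regard $F_t$, $F^h_t=F_{\lfloor t/h\rfloor h}$ and $y=\mathbf C^{-1}(X_{kh})_k$ as functions of the path on $[0,T]$. Under $\mathsf P$, Theorem~\ref{th:force}, the choice of $C_1$ and \eqref{eq:M} show that, except with negligible probability,
\begin{equation}\label{eq:good}
\int_0^T\|F_t-F^h_t\|^2dt<\frac{\epsilon^2}8,\qquad\|A(y)\|^2\lesssim\cI .
\end{equation}
Indeed, the integral is at most $h^2\|\dot F\|_2^2$, and $-A(y)=\mathbf MF+\mathbf M((F^h-F)1_{[0,T]})$.

Let $\mathsf Q$ be the law of the system driven by $F^h$. Let $\mathsf Q'$ be the law of the system driven by $F^h$ until $\int_0^t\|F-F^h\|^2$ reaches $\epsilon^2/8$, and by $F$ afterwards. By Girsanov's theorem, $d\mathsf Q'/d\mathsf P$ is the stochastic exponential of a martingale with quadratic variation at most $\epsilon^2/16$. Hence
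\[
\chi^2(\mathsf Q'\|\mathsf P)\le e^{\epsilon^2/16}-1\le\epsilon^2/8 .
\]
In particular $\mathsf Q'(E)\le\sqrt{2\mathsf P(E)}$ for every event $E$. So \eqref{eq:good} fails with negligible probability under $\mathsf Q'$. When it holds, no switch occurs. Therefore $\mathsf Q$ and $\mathsf Q'$ are within negligible total variation distance. Except with negligible probability, the solution of \eqref{eq:disc} thus has $\|A(y)\|^2\lesssim\cI$ and polynomial norm.

\emph{Step 3: the signals in one window.} Consider the \emph{ideal run}, in which $\textsc{Draw}(s^k)$ is replaced by $s^k+\xi^k$ with independent standard Gaussians $\xi^k$. For a grid index $r$ in the window, triangularity of $\mathbf C$ gives
\[
\sum_{j\in\rm window}\mathbf C_{rj}^2\le\frac1d\,\E\|X^0_{rh}-X^0_{t_0}\|^2\le w^2 .
\]
Extend a block $u$ by zero outside the window. By \eqref{eq:lip} and \eqref{eq:Mw}, for every $z$,
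\[
\|\cA(z+u)-\cA(z)\|^2\le Q(u):=Cw\kappa h\sum_{r\in\rm window}\|(\mathbf Cu)_r\|_H^2 .
\]
For $c_1$ small, the last two displays and \eqref{eq:eig} imply
\[
Q(u)\le C\kappa^2w^4\|u\|^2\le\|u\|^2/16,\qquad\E Q(\xi^k)\le C\kappa w^4\tr H\le Cw\cI .
\]
Put $Q_*=\max_{k\le\ell}Q(\xi^k)$. From \eqref{eq:picard} we get $\|s^{k+1}\|\le\frac12\|s^k\|+2\sqrt{Q_*}$, and so
\begin{equation}\label{eq:sk}
\|s^k\|\le2^{1-k}\|s^1\|+4\sqrt{Q_*},\qquad k\le\ell+1 .
\end{equation}
Since $\cA(z^\ell)=\sum_{k=1}^{\ell+1}\sigma_ks^k$, it follows that $\|\cA(z^\ell)\|\ge\sigma_1(\frac23\|s^1\|-4\sqrt{Q_*})$. As $\sigma_1\ge\sqrt3/2$,
\begin{equation}\label{eq:cost}
\max_k\|s^k\|^2\le C\big(\|\cA(z^\ell)\|^2+Q_*\big).
\end{equation}

\emph{Step 4: the law of the ideal run.} Summing \eqref{eq:picard} gives
\[
z^\ell=\cA(z^\ell)-\sigma_{\ell+1}s^{\ell+1}+\sum_{k=1}^\ell\sigma_k\xi^k .
\]
Condition on the earlier windows. Let $\mathcal F_r$ be generated by the entries of $\xi^1,\dots,\xi^\ell$ with grid index less than $r$. By induction on $k$, the entry $s^k_r$ and the entries of $z^k$ before $r$ are $\mathcal F_r$-measurable. Given $\mathcal F_r$, the entry $z^\ell_r$ is therefore Gaussian with identity covariance and mean $\cA(z^\ell)_r-\sigma_{\ell+1}s^{\ell+1}_r$.

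By the chain rule and convexity of relative entropy, the relative entropy of the law of $z^\ell$ with respect to the window law prescribed by \eqref{eq:disc} is at most $\frac12\sigma_{\ell+1}^2\E\|s^{\ell+1}\|^2$. If the past of $y$ has polynomial norm, so does $s^1$. The bound is then negligible, by \eqref{eq:sk} and $\sigma_{\ell+1}\le2^{-\ell}$. Using Pinsker's inequality, couple the ideal run with \eqref{eq:disc} window by window. By the last sentence of Step 2, they coincide except with negligible probability.

\emph{Step 5: the actual run.} There are $T/w\lesssim\sqrt\kappa$ windows. Except with negligible probability, the ideal run has $Q_*\lesssim w\cI$ in all of them, and $\|A(y)\|^2\lesssim\cI$. The vectors $\cA(z^\ell)$ are the blocks of $A(y)$, so summing \eqref{eq:cost} gives
\[
\sum_{\rm windows}\ \sum_{k=1}^\ell\big(1+\|s^k\|^2\big)\lesssim\sqrt\kappa+\|A(y)\|^2+\cI\lesssim\cI .
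\]
Each $A_i$ has a polynomial Lipschitz constant and a polynomial value at zero, and $z^k-z^{k-1}=\sigma_k(s^k+\xi^k)$. Hence the local summands of every $s^k$ have polynomial norm, except with negligible probability. Lemma~\ref{le:draw} now couples the actual run of all agents to the ideal run, one call at a time, and bounds the lengths of the summations.
\end{proof}

\section{Convergence}
It remains to show that the endpoint of the trajectory is close to $\pi$, and to remove \eqref{eq:near}. We use the following case of Lu's theorem.

\begin{lemma}[{\cite[Theorem 2.3]{Lu}}]\label{le:lu}
Let $V$ be $\rho$-strongly convex with Lipschitz gradient, where $\rho\le1/3$. Let $\nu_t$ be the law of the underdamped Langevin dynamics with potential $V$ and friction one, and let $\nu_\infty\propto e^{-V(x)-\|v\|^2/2}$. Then
\[
\KL(\nu_t\|\nu_\infty)\le2e^{-\rho t/10}\KL(\nu_0\|\nu_\infty).
\]
\end{lemma}
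This is the case $\Gamma=\rho^{-1/2}$ of that theorem, whose rate is then $\rho/(8+2\sqrt\rho)$. The theorem is stated for smooth potentials with growth conditions, which hold after convolving $V$ with a narrow Gaussian. The convolutions and their gradients converge uniformly to $V$ and $\nabla V$. Lower semicontinuity of relative entropy then gives the form above.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:net} and~\ref{as:pot} hold, and let $\epsilon\in(0,1]$. There is a protocol in which the outputs of all agents coincide with probability at least $1-\epsilon$, and the law $\nu$ of each output satisfies
\[
\sqrt\mu\,W_2(\nu,\pi)\le\epsilon,\qquad\|\nu-\pi\|_{\rm TV}\le\epsilon .
\]
On every execution, each agent evaluates $\tO(\kappa\sqrt\cI/\epsilon)$ local gradients. The communication can be carried out in either of two ways.
\begin{itemize}
\item[(a)] Each link carries $\tO(\cI)$ bits in total. If links carry $b\ge1$ bits per round, the number of rounds is $\tO(D\sqrt\kappa+\cI/b)$.
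\item[(b)] The agents only gossip with $\mathbf W$, sending at most $d$ real numbers per round. They use $\tO(\sqrt{\kappa/\bar\beta})$ rounds and $\tO(\cI/\sqrt{\bar\beta})$ real numbers per link in total.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\mu=1$, and suppose first that \eqref{eq:near} holds.

\emph{Mixing.} From $\|q_a\|^2\le\frac2a(\|x\|^2+\|x-\sqrt a\,q_a\|^2)$ and $\log n\le\ell$,
\[
\|x\|^2+\sum_a\|q_a\|^2\le5\ell\Big(\|x\|^2+\sum_aa\|x-\sqrt a\,q_a\|^2\Big).
\]
Thus $\mathbf U_t$ is $1/(5\ell)$-strongly convex. Let $\Pi_0$ and $\Pi_1$ be the equilibria of \eqref{eq:sde} for $\alpha=0$ and $\alpha=1$, and let $\nu_t$ be its law at time $t$. Normalize $\Phi(0)=0$. Then
\[
\KL(\nu_{T/2}\|\Pi_1)=\KL(\nu_{T/2}\|\Pi_0)+\E\Phi(X_{T/2})+\log\E_{\Pi_0}e^{-\Phi}.
\]
By Girsanov's theorem, the first term is at most $\frac14\E\|F\|_2^2\le T^2\E\|\dot F\|_2^2$, which is polynomial by Theorem~\ref{th:force}. The second is polynomial because $\E\|X_{T/2}\|^2\le2d+2\|R\|_2^2\,\E\|F\|_2^2$. The third is at most $\|\nabla\Phi(0)\|^2/2$ by convexity.

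Lemma~\ref{le:lu}, applied on $[T/2,T]$, shows that $\KL(\nu_T\|\Pi_1)$ is negligible. So we can couple $X_T$, under $\mathsf P$, with $X^*\sim\pi$ so that they differ with negligible probability.

\emph{The endpoint.} Let $r$ be the density of the law of $X_T$ under $\mathsf Q'$ with respect to its law under $\mathsf P$. Reweight the coupling by $r(X_T)$. The new law $\nu^*$ of $X^*$ has density $\E[r(X_T)\mid X^*]$ with respect to $\pi$. By Jensen's inequality and Theorem~\ref{th:cons},
\begin{equation}\label{eq:chi}
\chi^2(\nu^*\|\pi)\le\epsilon^2/8 .
\end{equation}
By Cauchy--Schwarz, the two variables still differ with negligible probability. Hence the law of the agents' endpoint $(\mathbf Cy)_{T/h}$ is within negligible total variation distance of $\nu^*$.

Put $r_0=\sqrt d+\sqrt{2\ell}$. Strong log-concavity gives $\E_\pi\|X-x^\star\|^2\le d$ and $\pi(\|X-x^\star\|>r_0)\le e^{-\ell}$. By \eqref{eq:chi}, the endpoint lies within $r_0$ of $x^\star$ except with negligible probability.

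\emph{Removing \eqref{eq:near}.} If $\cI<d$, then \eqref{eq:I} gives $\|x^\star\|^2\le\cI$, and there is nothing to do. Suppose that $\cI\ge d$ and that the agents share a point $x_0$ with $\|x_0-x^\star\|\le r_1$. Initially $x_0=0$ and $r_1=mG$.

If $r_1>2r_0$, put $\sigma=r_1/(2r_0)$ and run the protocol on $\sigma^{-2}U(x_0+\sigma x)$. This potential has the same Hessian bounds, and its local gradients have polynomial Lipschitz constants and values at zero. Its minimizer has squared norm at most $4r_0^2\le24\ell\cI$, so \eqref{eq:near} holds. In the original coordinates, the endpoint lies within $\sigma r_0=r_1/2$ of $x^\star$, except with negligible probability. Take it as the new $x_0$. After $O(\ell)$ repetitions we have $r_1\le2r_0$, and we make a last run with $\sigma=1$.

\emph{The output.} An agent stops and outputs zero if one of its numbers is out of range or the budget of Theorem~\ref{th:cons} is exceeded. Missing message entries are read as zero. These rules matter only with negligible probability. Otherwise the agent outputs the last endpoint, in the original coordinates, projected onto the ball of radius $mG+r_0$ about zero.

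This output can be coupled with $X^*\sim\nu^*$ so that they differ with negligible probability. After restarts, $\nu^*$ is a mixture over $x_0$, and it still satisfies \eqref{eq:chi} by convexity. Both variables have polynomial fourth moments, so $W_2(\nu,\nu^*)$ is negligible. Talagrand's inequality and \eqref{eq:chi} give
\[
W_2(\nu^*,\pi)\le\sqrt{2\KL(\nu^*\|\pi)}\le\epsilon/2,\qquad\|\nu^*-\pi\|_{\rm TV}\le\epsilon/4 .
\]
This proves both error bounds.

In each run an agent evaluates $O(\ell T/h)\lesssim\kappa\sqrt\cI/\epsilon$ gradients. Altogether there are $\tO(\sqrt\kappa)$ summations of total length $\tO(\cI)$. Lemma~\ref{le:sum} gives (a). For (b), split each summation into batches of length at most $d$ and use $\cI/d\le2\sqrt\kappa$.
\end{proof}

For a fixed problem and a budget of $k$ rounds, part (b) gives error $\exp(-\Omega(k^{c}))$ at every agent, in place of the $O(k^{-1/2})$ of \cite{Ku}. Given the matrices $\mathbf C$ and $\mathbf M$, the number of local arithmetic operations is polynomial.

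The agents in \cite{Ku} have only private randomness. Newman's argument~\cite{Ne} covers that model at the price of a constant number of additional vectors.

\begin{proposition}\label{pr:private}
Without a shared random string, the agreement and $W_2$ guarantees of Theorem~\ref{th:main} can be attained with one additional summation of length $O(d)$. In particular, $\tO(\cI+d)$ bits per link suffice.
\end{proposition}
\begin{proof}
Fix the parameters, with $\mu=1$. Call a random string \emph{good} for an input $(u_i)_i$ if the run with exact sums has three properties. It respects the budgets. Its query points, local signals and Gaussian vectors obey the polynomial bounds above. No errors of size $2e^{-\ell}$ in its sums can change a decision. We have shown that a string is good except with negligible probability.

The trajectory depends on the input only through the decisions. Change each $\nabla u_i$ by at most $e^{-4\ell}$ on the ball of radius $e^\ell$. As long as the decisions agree, each sum in a good run changes by at most a polynomial times $2^\ell e^{-4\ell}$, hence by at most $e^{-\ell}$. So a good string gives the same output for both inputs, even with the errors of Lemma~\ref{le:sum}.

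By the Lipschitz bounds, the admissible inputs contain a net at this precision with $\exp(\exp(O(d\ell)))$ elements. Partition the output ball into $\exp(O(d\ell))$ cells of diameter at most $e^{-\ell}$. For a net element, label a string by the cell of its output if the string is good, and by a special symbol otherwise. By Hoeffding's inequality and a union bound, there is a list of $\exp(O(d\ell))$ strings whose empirical label distribution is within $e^{-\ell}$ of the true one in total variation, for every net element.

Agent 1 picks a uniform index into this list and distributes it by a summation of $O(d)$ integers below $e^\ell$. For any input, compare both the old and the new protocol with their runs on the nearest net element. The output law changes by a negligible amount in $W_2$, and the agents disagree with negligible probability. The proof of Theorem~\ref{th:main} leaves room for this change.
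\end{proof}

This list of strings is not explicit. Our last result shows that neither the trace term nor the minimizer term can be dropped from \eqref{eq:I}.

\begin{proposition}\label{pr:lower}
Let $225\le r\le d$. For $s\in\{\pm1\}^r\times\{0\}^{d-r}$, consider either of the families
\[
U_s(x)=\tfrac12\|x-s\|^2\qquad\text{or}\qquad U_s(x)=\tfrac12\|x\|^2+\tfrac32\sum_{j:s_j=-1}x_j^2,
\]
with $u_1=U_s$ and all other $u_i=0$. Suppose that an agent $i\ne1$ attains $W_2\le1$ for every $s$, and that everything it receives can be encoded in $B$ bits. Then $B\ge r/800$, even with shared randomness.
\end{proposition}
\begin{proof}
Let $s$ be uniform. Let $Y$ consist of the first $r$ coordinates of the output for the first family, and of their absolute values for the second. An exact sample would have $\E\langle s,Y\rangle$ equal to $r$ and to $\frac r4\sqrt{2/\pi}$, respectively. Hence $\E\langle s,Y\rangle\ge r/6-\sqrt r\ge r/10$, and $\E\|Y\|^2\le(\sqrt r+1)^2\le4r$.

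The mutual information between $s$ and $Y$ is at most $B$. For fixed $y$ we have $\E e^{t\langle s,y\rangle}\le e^{t^2\|y\|^2/2}$. The variational formula for relative entropy therefore gives $B\ge tr/10-2t^2r$. Take $t=1/40$.
\end{proof}

The first family has $H=0$ and the second has $x^\star=0$. Both admit $\cI=r+2$. In the range $\cI\le d$, a bound in terms of $\cI$ alone is thus optimal up to logarithms: on any connected network, $m-1$ agents may each need $\Omega(\cI)$ bits, and part (a) sends $\tO(m\cI)$ bits along a spanning tree.

\section{Conclusion}
A network can agree on an accurate sample from a strongly log-concave posterior at a communication cost set by the square roots of the curvatures that the data contribute. Beyond the quantity $\cI$, dimension, accuracy and heterogeneity enter this cost only through logarithms. The logarithmic exponents in our proof are large, and the number of local gradients is still proportional to $1/\epsilon$. We also do not know whether the bound on bits is optimal when $\cI$ is much larger than $d$.

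\end{document}
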